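\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fc}{F_{\mathrm{CPA}}(n)}

\begin{document}

\title{A Short Privacy Proof for Event Detection with
Zero-Modulo-Sum Obfuscation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the privacy theorem for the event
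detection protocol of Wang and Wong, in which sensors hide their
measured types with zero-modulo-sum random numbers exchanged under
public-key encryption. The theorem states that if at least two sensors
are honest, an efficient attacker who knows the sum of their inputs
estimates those inputs scarcely better than by independent guessing.
The proof rests on one observation: an execution that encrypts one
random number but obfuscates with another is a correct execution on
shifted inputs. The two cases of the chosen-plaintext attack experiment
are therefore two runs of the protocol itself, and no idealized
protocol or multi-encryption experiment is needed. The threat model and
the cryptographic assumption are unchanged, and the constant in the
bound is halved.
\end{abstract}

\begin{IEEEkeywords}
Privacy protection, event detection, secure summation,
chosen-plaintext attack, hybrid argument.
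\end{IEEEkeywords}

\section{Introduction}

A network of $K$ sensors can detect an event by checking whether the
types (empirical distributions) of the sensors' measurements differ
from one another. Wang and Wong~\cite{ww} measure the difference by the
Hellinger diameter, which depends only on the sum of the square roots
of the types. Their protocol delivers this sum to a fusion center while
masking the individual terms. Their main result~\cite[Theorem~7]{ww}
bounds the probability that a coalition of curious parties estimates
the terms of the remaining sensors. In this paper, we prove that result
with a single reduction and the triangle inequality.

\subsection{Zero-modulo-sum obfuscation}

Hiding summands with zero-modulo-sum (ZMS) random numbers goes back at
least to Chaum~\cite{chaum}. The technique has since been applied to
smart metering~\cite{kdk}, federated learning~\cite{secagg}, and
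average consensus~\cite{gkc}. When the random numbers travel over
private links, privacy follows because the masked inputs are uniform
subject to their sum~\cite{secagg,gkc}. Recent information-theoretic
work studies private summation with controlled leakage~\cite{cky} and
secure hypothesis testing with a shared key~\cite{knps}. In~\cite{ww},
all links are public and the random numbers are encrypted. The
ciphertexts then determine the masks, and a computational argument is
required.

\subsection{Existing privacy proofs}

The usual argument, of which~\cite{secagg} is representative, passes to
an idealized protocol. It replaces the cryptographic messages between
honest parties by dummies, and then shows that the masked inputs are
uniform subject to their sum, given everything else that the attacker
sees. The proof in~\cite{ww} takes this route. It reduces estimation to
a discrimination experiment and splits the latter into three further
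experiments. Two of these are handled by the multi-user security
theorem of~\cite{bbm}, and the third by computing the conditional
distribution of the masks.

The earlier argument closest to ours is that of Garcia and
Jacobs~\cite{gj}. For a metering protocol based on encrypted additive
shares, they reduce detecting a swap of two honest readings to a
chosen-plaintext attack (CPA). The idea of planting one CPA challenge
among the shares should be credited to that line of work. The theorem
considered here asks for more than a swap: the inputs are vectors with
an arbitrary prior, and the CPA experiment of~\cite{ww} has uniformly
random challenge messages, which a reduction is not free to choose.

\subsection{Random transfers}

We turn the randomness of the challenge messages to our advantage.
Suppose that sensor $k$ sends sensor $1$ an encryption of $R^1$, while
both sensors obfuscate with an independent $R^0$. The transcript is
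exactly that of a correct execution in which the uniformly random
amount $R^0\ominus R^1$ has been transferred from the input of sensor
$k$ to that of sensor $1$. Thus CPA security says directly that a
random transfer goes unnoticed. After one transfer per coordinate,
nothing is left of the honest inputs except their sum.

This is a hybrid argument in the sense of Goldwasser and
Micali~\cite{gm}, but every hybrid is the real protocol. Hence there
are no dummy ciphertexts, no conditional distribution of masks to
compute, and no conversion between notions of encryption security. The
transfers run along a spanning tree of the honest sensors, as in the
private-link analysis of~\cite{gkc}, and the comparison with an
independent guess is a form of semantic security~\cite{gm,bdjr}.

Sections~\ref{sec:notation} and~\ref{sec:protocol} recall the model.
The proof occupies Sections~\ref{sec:lemma} and~\ref{sec:proof} and
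uses no external result. The other theorem of~\cite{ww}, on detection
error exponents, is independent of the privacy analysis. The Appendix
proves it briefly, and shows that some of its secondary assertions need
an additional hypothesis.

\section{Notation and Assumptions}\label{sec:notation}

\subsection{Basic Notation}

The sensors are indexed by $\cK=\{1,\ldots,K\}$, and each makes $t$
measurements in a finite alphabet $\cX$. Boldface letters are
collections, and an index set in a subscript selects a subcollection.
Expectation is written as $\Ex$.

\subsection{Fixed-point Arithmetic}

Fix integers $N>K$ and $m\geq 1$. The set
$\cN_m=\{iN/2^m: 0\leq i<2^m\}$ is an abelian group under addition
modulo $N$. We write $\oplus$ and $\ominus$ for its operations, applied
entrywise to collections. The input $\bQ_k=[Q_k(x)]_{x\in\cX}$ of
sensor $k$ is the square root of its type, rounded to $\cN_m$, and
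$\mathcal{Q}_t(\cX)$ is the set of possible inputs. For a collection
$\bz=[z_k(x)]$, its sum over the sensors is
$\bSig_{\bz}=[\bigoplus_k z_k(x)]_{x\in\cX}$.

\subsection{Cryptographic Assumptions}

Let $\Pi=(S,E,D)$ be a public-key encryption scheme with plaintext
space $\cN_m$ and security parameter $n$. In the \emph{CPA experiment}
of~\cite{ww}, a key pair $(\Phi,\Psi)$ is generated by $S(1^n)$, and
$R^0,R^1\in\cN_m$ and $B\in\{0,1\}$ are drawn independently and
uniformly. The attacker sees $\Phi$, $R^0$, $R^1$, and
$C=E(R^B;\Phi)$, and outputs a bit $\hat B$. Her \emph{advantage} is
$\Pr(\hat B=B)-\frac12$. The scheme is \emph{CPA-secure} if every
probabilistic polynomial-time (PPT) attacker has advantage at most a
negligible function of $n$. This condition is implied by the usual one,
in which the attacker chooses $R^0$ and $R^1$.

As in~\cite{ww}, we work under the following assumption.
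\begin{assump}\label{a:enc}
All sensors use $\Pi$, and each encryption uses fresh randomness.
Decryption with a key pair generated by $S$ recovers the plaintext.
\end{assump}

\section{Privacy Preserving Protocol}\label{sec:protocol}

\subsection{Threat Model}

The attacker $\mathscr{A}$ reads every message and controls the fusion
center and a set $\cL$ of $L$ sensors. We number the sensors so that
the honest ones form $\cH=\cK\setminus\cL=\{1,\ldots,K-L\}$. The
attacker may choose her keys and random numbers adaptively, but she
must encrypt and obfuscate as the protocol prescribes.

\subsection{Protocol Steps}

\paragraph*{Phase 1} Each sensor $k$ generates a key pair
$(\Phi_k,\Psi_k)$ and publishes $\Phi_k$.

\paragraph*{Phase 2} For each $l\neq k$ and $x\in\cX$, sensor $k$ draws
an independent uniform $R_{k,l}(x)\in\cN_m$ and sends
$C_{k,l}(x)=E(R_{k,l}(x);\Phi_l)$ to sensor $l$, which decrypts it.

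\paragraph*{Phase 3} Each sensor $k$ publishes, for all $x\in\cX$,
\begin{equation}\label{equ:G}
G_k(x)=Q_k(x)\oplus\bigoplus_{l\neq k}
\big(R_{l,k}(x)\ominus R_{k,l}(x)\big).
\end{equation}

This is the obfuscation rule of~\cite{ww}, with the self-kept number
$R_{k,k}(x)=\ominus\bigoplus_{l\neq k}R_{k,l}(x)$ written out. The
random numbers cancel in the sum of the messages, so the fusion center
can compute $K^2-\sum_x(\sum_k Q_k(x))^2$. Up to rounding, this is the
Hellinger diameter of the types.

\section{Privacy Analysis}\label{sec:analysis}

\subsection{Main Result}

The \emph{type estimation attack} (TEA) experiment of~\cite{ww} is
played between a PPT attacker $\mathscr{A}$ and a challenger
$\mathscr{C}$, who acts for the honest sensors.
\begin{enumerate}
\item $\mathscr{C}$ generates the honest key pairs and reveals the
  public keys. Then $\mathscr{A}$ chooses the key pairs of $\cL$ and
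  reveals their public keys.
\item $\mathscr{C}$ draws $\bQ_{\cK}$ from an arbitrary prior, which
  may be known to $\mathscr{A}$, and reveals $\bQ_{\cL}$.
\item $\mathscr{C}$ performs Phase~2 for the honest senders and reveals
  all the resulting ciphertexts.
\item $\mathscr{A}$ decrypts the ciphertexts addressed to $\cL$. She
  chooses the numbers $R_{l,k}(x)$, $l\in\cL$, as any PPT function of
  what she knows, and sends their encryptions as in Phase~2.
\item $\mathscr{C}$ decrypts those addressed to $\cH$, computes
  $\mathbf{G}_{\cH}$ by~\eqref{equ:G}, and reveals it.
\item $\mathscr{A}$ computes $\mathbf{G}_{\cL}$ and, using all that she
  knows, outputs an estimate $\hat\bQ$ of $\bQ_{\cH}$.
\end{enumerate}
The attacker wins if $\hat\bQ\in\cN_\tau(\bQ_{\cH})$. Here
$\cN_\tau(\bq)$ consists of the $\bq'\in\mathcal{Q}_t^{K-L}(\cX)$ with
$\bSig_{\bq'}=\bSig_{\bq}$ whose entrywise square is within Hellinger
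distance $\tau$ of that of $\bq$. The only property of this set that we
use is that membership can be tested efficiently.

\begin{theorem}\label{thm:tea}
Suppose $L\leq K-2$, and let $\hat\bQ$ be the estimate of any PPT
attacker in the TEA experiment. Given $[\bSig_{\bQ_{\cH}},\bQ_{\cL}]$,
let $\hat\bQ'$ have the same conditional distribution as $\hat\bQ$ and
be conditionally independent of $\bQ_{\cH}$. Then, for every
$\tau\geq0$ and every event
$\mathcal{E}=\{\bSig_{\bQ_{\cH}}=\bsig,\ \bQ_{\cL}=\bq_{\cL}\}$ of
positive probability,
\begin{align}
&\big|\Pr(\hat\bQ\in\cN_\tau(\bQ_{\cH})\mid\mathcal{E})
-\Pr(\hat\bQ'\in\cN_\tau(\bQ_{\cH})\mid\mathcal{E})\big|\notag\\
&\qquad\leq 4(K-L-1)|\cX|\cdot\Fc. \label{equ:main}
\end{align}
Here $\Fc$ is the largest advantage in a finite family of PPT CPA
attackers, each of which simulates the TEA experiment once and makes
one membership test.
\end{theorem}

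Theorem~7 of~\cite{ww} is the one-sided form of~\eqref{equ:main}, with
$8$ in place of $4$. For given $K$, $\cX$, $t$, and $m$, the family
does not depend on $n$, so the bound is negligible if $\Pi$ is
CPA-secure. Section~\ref{sec:remarks} shows that the family can also be
merged into one attacker.

\subsection{A Useful Lemma}\label{sec:lemma}

Fix $\bq_{\cL}$ and a neighborhood $\mathcal{S}=\cN_\tau(\bq)$. A
\emph{run on $\bz$} is the TEA experiment with $\bQ_{\cL}=\bq_{\cL}$
and $\bQ_{\cH}=\bz$. Since $\bQ_{\cH}$ enters only
through~\eqref{equ:G}, a run makes sense for every
$\bz\in\cN_m^{(K-L)|\cX|}$, whether or not $\bz$ comes from types. Let
\[
w_{\mathcal{S}}(\bz)=\Pr(\hat\bQ\in\mathcal{S}\text{ in a run on }\bz).
\]
Number the pairs $(k,x)$ with $k\in\cH\setminus\{1\}$ and $x\in\cX$ by
$j=1,\ldots,M$, where $M=(K-L-1)|\cX|$. For the $j$th pair, the
\emph{transfer} $\be_j(a)$ is the collection with entry $a$ at $(1,x)$,
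entry $\ominus a$ at $(k,x)$, and zeros elsewhere. It is additive in
$a$, and its sum over the sensors is zero.

\begin{lem}\label{lem:transfer}
Let $U$ be uniform on $\cN_m$. For every $\bz$ and $j$,
\begin{equation}\label{equ:transfer}
\big|w_{\mathcal{S}}(\bz)-\Ex\,w_{\mathcal{S}}(\bz\oplus\be_j(U))\big|
\leq 2\Fc.
\end{equation}
\end{lem}

\begin{proof}
Let $(k,x)$ be the $j$th pair, and write $R=R_{k,1}(x)$.
By~\eqref{equ:G}, $\mathbf{G}_{\cH}$ equals $\bz\oplus\be_j(R)$ plus a
signed sum of the other transmitted numbers. A run therefore uses $\bz$
and $R$ in just two places:
\begin{equation}\label{equ:places}
E(R;\Phi_1)\ \text{ in step 3},\qquad
\bz\oplus\be_j(R)\ \text{ in step 5}.
\end{equation}

Given $(\Phi,R^0,R^1,C)$, our CPA attacker carries out a run, playing
both $\mathscr{A}$ and $\mathscr{C}$. She sets $\Phi_1=\Phi$, puts $C$
and $\bz\oplus\be_j(R^0)$ in the two places~\eqref{equ:places}, and
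generates everything else as prescribed. She does not need $\Psi_1$:
having executed step~4 herself, she knows the plaintexts that step~5
would recover. She outputs $\hat B=0$ if and only if
$\hat\bQ\in\mathcal{S}$.

If $B=0$, this is a run on $\bz$ with $R=R^0$. If $B=1$, put
$U=R^0\ominus R^1$, which is uniform and independent of $R^1$. The two
places now hold
\[
E(R^1;\Phi_1)\quad\text{and}\quad
\big(\bz\oplus\be_j(U)\big)\oplus\be_j(R^1),
\]
so, given $U$, this is a run on $\bz\oplus\be_j(U)$ with $R=R^1$. Her
advantage is thus exactly
\begin{equation}\label{equ:exact}
\tfrac12\big[w_{\mathcal{S}}(\bz)
-\Ex\,w_{\mathcal{S}}(\bz\oplus\be_j(U))\big].
\end{equation}
Complementing her output changes the sign. We take these attackers and
their complements, over the finitely many choices of
$(\bq_{\cL},\mathcal{S},\bz,j)$, as the family that defines $\Fc$.
Then~\eqref{equ:transfer} follows.
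\end{proof}

\subsection{Proof of Theorem~\ref{thm:tea}}\label{sec:proof}

Let $U_1,\ldots,U_M$ be independent and uniform on $\cN_m$. For $\bz$
with $\bSig_{\bz}=\bsig$, put
\[
\bZ_j(\bz)=\bz\oplus\be_1(U_1)\oplus\cdots\oplus\be_j(U_j),
\qquad 0\leq j\leq M.
\]
Applying Lemma~\ref{lem:transfer} conditionally on $\bZ_{j-1}(\bz)$ and
summing over $j$ gives
\begin{equation}\label{equ:chain}
\big|w_{\mathcal{S}}(\bz)-\Ex\,w_{\mathcal{S}}(\bZ_M(\bz))\big|
\leq 2M\Fc.
\end{equation}
The entries of $\bZ_M(\bz)$ at sensors $k\neq1$ are independent and
uniform, and the entries at sensor $1$ complete the sum to $\bsig$. Its
distribution thus depends on $\bz$ only through $\bsig$. Hence, for any
$\bq$ and $\bq'$ with sum $\bsig$,
\begin{equation}\label{equ:pair}
\big|w_{\cN_\tau(\bq)}(\bq)-w_{\cN_\tau(\bq)}(\bq')\big|\leq 4M\Fc.
\end{equation}

Let $p$ be the conditional distribution of $\bQ_{\cH}$ given
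$\mathcal{E}$. The two probabilities in~\eqref{equ:main} are,
respectively,
\[
\sum_{\bq}p(\bq)\,w_{\cN_\tau(\bq)}(\bq)
\quad\text{and}\quad
\sum_{\bq,\bq'}p(\bq)p(\bq')\,w_{\cN_\tau(\bq)}(\bq').
\]
Averaging~\eqref{equ:pair} with weights $p(\bq)p(\bq')$
proves~\eqref{equ:main}.
\hfill$\square$

\subsection{Remarks on the Reduction}\label{sec:remarks}

\subsubsection{One attacker}
The reduction in~\cite{ww} draws two samples from the prior. With the
same ability, a single CPA attacker suffices. She draws $\bq$ and
$\bq'$ independently from $p$, sets $\mathcal{S}=\cN_\tau(\bq)$, and
picks $j$ uniformly. With probability $\frac12$ she runs the attacker
of Lemma~\ref{lem:transfer} on $\bZ_{j-1}(\bq)$. Otherwise she runs it
on $\bZ_{j-1}(\bq')$ and complements the answer. The
terms~\eqref{equ:exact} telescope, and the terms involving $\bZ_M$
cancel. The difference of probabilities in~\eqref{equ:main} is
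therefore \emph{equal} to $4M$ times her advantage.

\subsubsection{Comparison with the best guess}
The estimate produced in a run on $\bZ_M(\bz)$ can be generated from
$\bsig$ and $\bq_{\cL}$ alone. Averaging~\eqref{equ:chain} over
$\bz=\bq\sim p$, with $\mathcal{S}=\cN_\tau(\bq)$, thus gives
\begin{align*}
&\Pr(\hat\bQ\in\cN_\tau(\bQ_{\cH})\mid\mathcal{E})\\
&\quad\leq\max_{\mathbf{a}}
\Pr(\mathbf{a}\in\cN_\tau(\bQ_{\cH})\mid\mathcal{E})+2M\Fc.
\end{align*}

\subsubsection{One secret key}
The CPA attacker generates all honest key pairs except that of
sensor~$1$. The theorem therefore remains true if the private keys of
the other honest sensors are given to $\mathscr{A}$.

\section{Conclusion}

We have proved the privacy theorem of~\cite{ww} for the same attackers
and under the same assumption, with half the constant. The proof reads
one CPA challenge as a random transfer between two honest inputs.
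Repeating the transfer erases everything about the honest inputs but
their sum, without ever leaving the real protocol.

\appendix[Detection Error Exponents]

We treat~\cite[Theorem~6]{ww} by the standard tools of
Hoeffding~\cite{hoeffding} and of the converse to Stein's
lemma~\cite{ct}. Let $\cP$ be the set of distributions on $\cX^K$. Let
$d\geq0$ be a continuous function of the $K$ marginals that vanishes
exactly when they coincide. Fix $0\leq d_0<d_1\leq d_{\max}=\max d$,
and put $\cP_0=\{d\leq d_0\}$ and $\cP_1=\{d\geq d_1\}$. A test on $t$
i.i.d.\ samples with acceptance region $\mathcal{R}_t$ has errors
\[
\mu_t=\max_{p\in\cP_0}p^t(\mathcal{R}_t^c),\qquad
\lambda_t=\max_{p\in\cP_1}p^t(\mathcal{R}_t).
\]
A sequence of tests \emph{achieves} $(\alpha,\beta)$ if
$\liminf-\frac1t\log_2\mu_t\geq\alpha$ and
$\liminf-\frac1t\log_2\lambda_t\geq\beta$. It achieves $\alpha$ if the
first inequality holds and $\lambda_t\to0$. The \emph{diameter test}
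accepts when $d$ of the joint type is below a threshold $\gamma$. With
$D(\cdot\|\cdot)$ the Kullback--Leibler divergence and
$\inf\emptyset=\infty$, define
\begin{gather*}
\Delta_i(p)=\min_{r\in\cP_i}D(p\|r),\qquad
\alpha_*(\gamma)=\inf_{d\geq\gamma}\Delta_0,\\
\gamma_*(\alpha)=\inf\{\gamma\geq0:\alpha_*(\gamma)\geq\alpha\},\\
\beta_*(\alpha)=\inf_{d<\gamma_*(\alpha)}\Delta_1,\qquad
\beta^*(\alpha)=\inf_{\Delta_0<\alpha}\Delta_1.
\end{gather*}

\begin{theorem}\label{thm:exp}
(a) $\beta^*(\alpha)=\sup\{\beta:(\alpha,\beta)\text{ is achievable}\}$.

(b) The supremum of the achievable $\alpha$ is $\alpha_*(d_1)$, even if
only diameter tests are allowed.

(c) Suppose that $\Delta_1$ is continuous and that $\alpha_*$ is
right-continuous on $[0,d_{\max})$. Then a diameter test achieves
$(\alpha,\beta_*(\alpha))$. Moreover,
$\beta_*(\alpha)\leq\beta^*(\alpha)$, and $\beta_*(\alpha)>0$ if and
only if $\beta^*(\alpha)>0$.
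\end{theorem}

\begin{proof}
Each $\Delta_i$ is lower semicontinuous and vanishes exactly on
$\cP_i$. By compactness, $\alpha_*$ is left-continuous, and
$\inf_{d<\gamma}\Delta_1>0$ for $\gamma<d_1$.

Sanov's bound~\cite[Theorem~11.4.1]{ct} shows that, under any
$r\in\cP_i$, the joint type lies in a set $A$ with probability at most
$(t+1)^{|\cX|^K}2^{-t\inf_A\Delta_i}$. In particular, the diameter test
achieves $(\alpha_*(\gamma),\inf_{d<\gamma}\Delta_1)$. In the other
direction, for fixed $p$ and uniformly in the event $T$,
\begin{equation}\label{equ:change}
p^t(T)\geq\tfrac12\ \Longrightarrow\
\max_{r\in\cP_i}r^t(T)\geq2^{-t(\Delta_i(p)+o(1))}.
\end{equation}
Indeed, let $r$ attain $\Delta_i(p)<\infty$. By the law of large
numbers, $p^t/r^t\leq2^{t(\Delta_i(p)+o(1))}$ outside an event of
$p^t$-probability at most $\frac14$.

(a) Accepting when $\Delta_0$ of the type is below $\alpha$ achieves
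$(\alpha,\beta^*(\alpha))$. Conversely, let $(\alpha,\beta)$ be
achieved and $\Delta_0(p)<\alpha$. By~\eqref{equ:change} with $i=0$,
$p^t(\mathcal{R}_t^c)<\frac12$ for large $t$.
Then~\eqref{equ:change} with $i=1$ gives $\beta\leq\Delta_1(p)$.

(b) A threshold $\gamma<d_1$ achieves $\alpha_*(\gamma)$, which tends
to $\alpha_*(d_1)$ as $\gamma\uparrow d_1$. Conversely, if
$\lambda_t\to0$, then~\eqref{equ:change} with $T=\mathcal{R}_t^c$ gives
$\alpha\leq\Delta_0(p)$ for every $p\in\cP_1$.

(c) If $\alpha\leq\alpha_*(d_{\max})$, right-continuity gives
$\alpha_*(\gamma_*(\alpha))\geq\alpha$, so the threshold
$\gamma_*(\alpha)$ works. Otherwise $\gamma_*(\alpha)=d_{\max}$. As
$\cP$ is connected, $\{d<d_{\max}\}$ has a limit point in $\cP_1$, so
$\beta_*(\alpha)=0$ and a threshold above $d_{\max}$ works. Now (a)
gives $\beta_*(\alpha)\leq\beta^*(\alpha)$. If $\beta^*(\alpha)>0$, the
closure of $\{\Delta_0<\alpha\}$ misses $\cP_1$, so it lies in
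$\{d<\gamma\}$ for some $\gamma<d_1$. Then
$\gamma_*(\alpha)\leq\gamma$, and hence $\beta_*(\alpha)>0$.
\end{proof}

The proof in~\cite{ww} treats the hypotheses of (c) as automatic, but
(c) can fail without them. Take the Hellinger diameter with
$K=|\cX|=2$, $d_0=0$, and $d_1=d_{\max}=2$. Then $\cP_1$ consists of
two point masses, and $\Delta_1=\infty$ everywhere else. Also
$\Delta_0\leq2$, because the uniform distribution lies in $\cP_0$.
Hence $\gamma_*(3)=2$ and $\beta_*(3)=\infty$, whereas $\beta^*(3)=0$.
The optimality of the diameter test in (b) is unaffected.

\end{document}
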